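# Global Optimization of the $\mathbf H_\infty$-norm of Parameter-dependent Linear Systems by Bounds of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a branch and bound algorithm for the maximum, the minimum and the minmax of the $\mathbf H_\infty$ norm of a linear system with $m$ real parameters in intervals. Destabilizing parameter values are allowed. If the optimal value is finite and the closed-loop transfer matrix is defined for all parameters, the algorithm stops for every tolerance $\epsilon$ exactly when that value is continuous in the system matrices. Given a condition bound $\kappa$, which for robustly stable systems does not depend on $\epsilon$, it examines at most $2(16\kappa)^m$ cubes. For rational data of bit length $S$, it finds the maximum in $S^{O(1)}(2m\nu\kappa\log_2(1/\epsilon))^{O(m)}$ bit operations, where $\nu$ is the smaller of the numbers of inputs and outputs. Under the Exponential Time Hypothesis, neither the exponent of $\kappa$ nor that of $\log(1/\epsilon)$ can be lowered to $o(m)$.

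**Keywords:** Branch and bound, $\mathbf H_\infty$-norm, Minmax problems, Parameterized complexity

## 1 Introduction

Our object of study is the feedback system

$$
\begin{aligned}
\dot x&=Ax+B_uu+B_ww,\\
y&=C_yx+D_{yu}u+D_{yw}w,\\
z&=C_zx+D_{zu}u+D_{zw}w,\\
u&=\Delta(q)y,\qquad \Delta(q)=\mathrm{diag}(q_1I_1,\dots,q_mI_m),
\end{aligned}\tag{1.1}
$$

with real matrices and $n$ states. Let $P_{\rm cl}(q)$ be its transfer matrix from $w$ to $z$, and let $\nu$ be the smaller of the dimensions of $w$ and $z$.

We write $q=(a,b)$, with $m_1$ design parameters $a\in\mathcal X_{\rm init}$ and $m_2$ uncertain parameters $b\in\mathcal Y_{\rm init}$. After rescaling the columns of $B_u,D_{yu},D_{zu}$, each parameter ranges over a closed interval of length 2. Set $J(q)=\|P_{\rm cl}(q)\|_\infty$ if the loop is well posed and internally stable, and $J(q)=\infty$ otherwise. We seek

$$
\mathcal H=\inf_{a\in\mathcal X_{\rm init}}F(a),\qquad F(a)=\sup_{b\in\mathcal Y_{\rm init}}J(a,b).
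$$

This is $\mathcal H_{\max}$ when $m_1=0$, $\mathcal H_{\min}$ when $m_2=0$, and $\mathcal H_{\rm minmax}$ in general. The tolerance $\epsilon\le1/2$ is taken to be a power of two.

Balemi and Balakrishnan [1] gave branch and bound algorithms for all three quantities; see also [2]. On a cube of size $h$, they proved gaps of order $h^{1/2}$ for $\mathcal H_{\max}$ and $h$ for $\mathcal H_{\min}$. These give counts of order $\epsilon^{-2m}$ and $\epsilon^{-m}$ cubes. They assumed stability on the whole parameter set, and left open both the removal of this assumption for $\mathcal H_{\min}$ and convergence for $\mathcal H_{\rm minmax}$.

Later work supplied less conservative bounds [3], interval methods for synthesis [4], and region-dividing relaxations with error estimates [5]. A gap of order $h^c$ with fixed $c$ guarantees only $O(\epsilon^{-m/c})$ cubes. Exact algebraic methods [6, 7] avoid powers of $1/\epsilon$. However, quantifier elimination [8] applied directly to data of bit length $S$ has a cost bound of $S^{O(m)}$, already for $\mathcal H_{\max}$.

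We improve the convergence results of [1] as follows.

- **Termination.** If $\mathcal H<\infty$ and $P_{\rm cl}(q)$ is defined for all $q$, our algorithm stops for all $\epsilon$ exactly when $\mathcal H$ is continuous in the system matrices (Theorem 3.3). This addresses both questions left open in [1], for a modified algorithm.
- **Number of cubes.** At most $2(16\kappa)^m$ cubes are examined, for any condition bound $\kappa$ (Theorem 3.2). Under the stability assumption of [1], this number is independent of $\epsilon$.
- **Running time.** For $\mathcal H_{\max}$ with rational data and fixed $m,\nu,\kappa$, the time is polynomial in $S$ and $\log(1/\epsilon)$, and the exponent of $S$ does not depend on $m$ (Theorem 3.4). The same holds for the other two quantities if a suitable stability margin is given.
- **Optimality.** Under the Exponential Time Hypothesis, the exponents of $\kappa$ and $\log(1/\epsilon)$ for $\mathcal H_{\max}$ are optimal up to a constant factor (Theorem 4.1).

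We know of no earlier method that combines the two properties in the third item.

Several ingredients are borrowed. The two-level list of cubes is from [1], and our instability test is in the spirit of the stability degree bounds of [2]. Second-order bounds and Taylor models are standard in global optimization [9]. Optimizing a function through a polynomial approximant is also known [10, 11]. Here the function is nonsmooth, may be infinite, and involves a frequency response of degree $n$. The main task in the cost analysis is to keep $n$ out of the degrees of the approximants.

## 2 The Branch and Bound Algorithm

### 2.1 Gains on circles

The variable $\zeta=(1-s)/(1+s)$ maps the closed right half-plane, with $\infty$, onto the closed unit disc. Add an input $v$ to the loop, so that $u=\Delta y+v$. Then

$$
E\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}(1+\zeta)B_ww\\ \Delta D_{yw}w+v\end{bmatrix},\qquad
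E=\begin{bmatrix}(1-\zeta)I-(1+\zeta)A&-(1+\zeta)B_u\\-\Delta C_y&I-\Delta D_{yu}\end{bmatrix}.
$$

Let $\chi(q,\zeta)=\det E$. Let $T(q,\zeta)$ be the transfer matrix from $(w,v)$ to $(z,y)$, with blocks $T_{zw}=P_{\rm cl}$, $T_{zv}$, $T_{yw}$, $T_{yv}$. By Cramer's rule, $\chi$ and the entries of $\chi T$ are polynomials in $\zeta$ of degree at most $n$. The loop is well posed and internally stable exactly when $\chi(q,\cdot)$ has no zero in $|\zeta|\le1$.

For $0<\rho\le1$, write $\|Z\|_{(\rho)}=\max_{|\zeta|=\rho}\sigma_{\max}(Z(\zeta))$ and define:

- $N_\rho(q)=\|T(q)\|_{(\rho)}$ if $\chi(q,\cdot)$ has no zero on $|\zeta|=\rho$, and $\infty$ otherwise;
- $J_\rho(q)=\|T_{zw}(q)\|_{(\rho)}$ if $\chi(q,\cdot)$ has no zero in $|\zeta|\le\rho$, and $\infty$ otherwise.

Then $J_1=J$, and $J_\rho$ is nondecreasing in $\rho$ by the maximum principle. Put

$$
J^-=\sup_{\rho<1}J_\rho,\qquad F^-(a)=\sup_bJ^-(a,b),\qquad \mathcal H^-=\inf_aF^-(a).
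$$

The function $J^-$ ignores modes on the stability boundary that do not appear in $P_{\rm cl}$. We have $J^-(q)\le J(q)$, with equality if $\chi(q,\cdot)$ has no zero on the unit circle.

### 2.2 The algorithm for minmax problems

At level $k$ all cubes have half-side $h=2^{-k}$. Each design cube $\mathcal X$ carries a number $l(\mathcal X)$ and a list $\ell(\mathcal X)$ of uncertainty cubes. We need three bounds satisfying

**(R1)** $\Psi_{\rm lb}(\mathcal X)\le\inf_{a\in\mathcal X}F^-(a)$;

**(R2)** $\Psi_{\rm ub}(\mathcal X)\ge\inf_{a\in\mathcal X}\sup_{b\in\bigcup\ell(\mathcal X)}J(a,b)$, and $\Phi_{\rm ub}(\mathcal Q)\ge\sup_{q\in\mathcal Q}J(q)$.

**The Algorithm**

Start with $k=0$, $U=\infty$ and the single design cube $\mathcal X_{\rm init}$, with $l(\mathcal X_{\rm init})=0$ and $\ell(\mathcal X_{\rm init})=\{\mathcal Y_{\rm init}\}$. Repeat:

1. For each listed $\mathcal X$, set $l(\mathcal X):=\max\{l(\mathcal X),\Psi_{\rm lb}(\mathcal X)\}$ and $U:=\min\{U,\Psi_{\rm ub}(\mathcal X)\}$.
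2. Delete from each $\ell(\mathcal X)$ every $\mathcal Y$ with $\Phi_{\rm ub}(\mathcal X\times\mathcal Y)<l(\mathcal X)$.
3. Delete every $\mathcal X$ with $l(\mathcal X)\ge U$.
4. Set $L:=\min\{U,\min_{\mathcal X}l(\mathcal X)\}$. Stop if $U\le L+\epsilon$.
5. Halve all edges of all cubes. Each child of $\mathcal X$ inherits $l(\mathcal X)$ and lists all children of the members of $\ell(\mathcal X)$. Increase $k$ by one.

**Proposition 2.1** *At every level, $L\le\mathcal H^-\le\mathcal H\le U$.*

**Proof:** By (R1), $l(\mathcal X)\le F^-\le F$ on $\mathcal X$. So the finitely many cubes deleted in step 2 do not affect the supremum defining $F(a)$, and (R2) gives $U\ge\mathcal H$. Every design $a$ lies in a listed cube or in one deleted with $l(\mathcal X)\ge U$. In both cases $L\le F^-(a)$. ■

## 3 Bound Computations

### 3.1 A perturbation formula

Let $\Theta=\Delta(q)-\Delta(c)$. Substituting $\Theta y+v$ for $v$ in the loop at $c$ gives

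$$
\begin{aligned}
\chi(q,\zeta)&=\chi(c,\zeta)\det(I-\Theta T_{yv}),\\
T(q,\zeta)&=T+\begin{bmatrix}T_{zv}\\T_{yv}\end{bmatrix}\Theta(I-T_{yv}\Theta)^{-1}\begin{bmatrix}T_{yw}&T_{yv}\end{bmatrix}.
\end{aligned}\tag{3.1}
$$

Here $T$ and its blocks on the right are evaluated at $(c,\zeta)$.

### 3.2 Bounds for $\mathcal H$

At level $k$ we use the radii $\rho=1$ and $\rho=1-2^{-i}$, $1\le i\le k$. For such a radius and a cube $\mathcal Q=\mathcal X\times\mathcal Y$ with centre $c$, let $\tau=\lfloor N_\rho(c)\rfloor+1$.

The pair $(\mathcal Q,\rho)$ is *admissible* if $\tau h\le1/4$. An admissible pair is *stable* if $\chi(c,\cdot)$ has no zero in $|\zeta|\le\rho$, and *unstable* otherwise. Its model of order $r$ and its error allowance are

$$
M(q)=T_{zw}+\sum_{i=0}^{r-1}T_{zv}\Theta(T_{yv}\Theta)^iT_{yw},\qquad e=2\tau(\tau h)^{r+1}.\tag{3.2}
$$

The *growing-order* version of the algorithm takes $r=k+\log_2(1/\epsilon)$. The *affine* version takes $r=1$.

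**Lemma 3.1** *Let $(\mathcal Q,\rho)$ be admissible and $q\in\mathcal Q$. If the pair is unstable, then $J_\rho(q)=J^-(q)=\infty$. If it is stable, then $J_\rho(q)\le J^-(q)$ and $\big|J_\rho(q)-\|M(q)\|_{(\rho)}\big|\le e$.*

**Proof:** On the circle $|\zeta|=\rho$ we have $\sigma_{\max}(\Theta T_{yv})\le1/4$. By (3.1), $\chi(q,\cdot)$ has no zero there for any $q\in\mathcal Q$. By the argument principle, the number of zeros inside is constant on $\mathcal Q$. This proves the assertions about $J^-$ and the unstable case. In the stable case, the Neumann series in (3.1) gives

$$\|T_{zw}(q)-M(q)\|_{(\rho)}\le\frac{\tau(\tau h)^{r+1}}{1-\tau h}\le e.\qquad■$$

For a stable pair let $\varphi(a)=\max_{b\in\mathcal Y}\|M(a,b)\|_{(\rho)}$. Consider the pairs $(\mathcal X\times\mathcal Y,\rho)$ with $\mathcal Y\in\ell(\mathcal X)$, and define the bounds as follows.

- $\Psi_{\rm lb}(\mathcal X)$ is $\infty$ if some admissible pair is unstable, and $0$ if no pair is admissible. Otherwise it is $\min_{a\in\mathcal X}\max(\varphi(a)-e)$, the maximum being over the admissible pairs.
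- $\Psi_{\rm ub}(\mathcal X)$ is $\min_{a\in\mathcal X}\max(\varphi(a)+e)$, the maximum being over the pairs with $\rho=1$, provided all of these are admissible and stable. Otherwise it is $\infty$.
- $\Phi_{\rm ub}(\mathcal Q)$ is $\max_{q\in\mathcal Q}\|M(q)\|_{(1)}+e$ if $(\mathcal Q,1)$ is admissible and stable. Otherwise it is $\infty$.

We allow an error of $\epsilon/8$ in computing each bound, downward for $\Psi_{\rm lb}$ and upward for the other two. Conditions (R1) and (R2) follow from Lemma 3.1.

### 3.3 Convergence

We call a positive integer $\kappa$ a *condition bound* for the tolerance $\epsilon$ if the following hold.

**(C1)** Either $\mathcal H=\infty$, or some design $a$ has $F(a)\le\mathcal H+\epsilon/4$ and $N_1(a,b)\le\kappa$ for all $b$.

**(C2)** For every design $a$ there are $b$ and $\rho\in\{1\}\cup\{1-2^{-i}:2\le2^i\le\kappa\}$ with $N_\rho(a,b)\le\kappa$ and $J_\rho(a,b)\ge\mathcal H-\epsilon/4$.

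If the system is stable for all $q$, any positive integer $\kappa\ge\max_q\|T(q)\|_\infty$ serves for all $\epsilon$. The algorithm does not need to know $\kappa$.

**Theorem 3.2** *Let $\kappa$ be a condition bound for $\epsilon$. The growing-order version stops after examining at most $2(16\kappa)^m$ cubes $\mathcal X\times\mathcal Y$. The affine version stops after at most $2(32\kappa^{3/2}\epsilon^{-1/2})^m$.*

The next theorem assumes only that the loop equations determine a transfer matrix:

**(A)** For no parameter value $q$ is $\chi(q,\cdot)$ identically zero.

This is automatic when $D_{yu}=0$.

**Theorem 3.3** *Assume (A) and $\mathcal H<\infty$. For either version, the following are equivalent.*

1. $\mathcal H=\mathcal H^-$.
2. *Every $\epsilon$ has a condition bound.*
3. *The algorithm stops for every $\epsilon$.*
4. *As a function of the matrices in (1.1), $\mathcal H$ is continuous at the given system.*

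*If $F(a)<\infty$ at every minimizer $a$ of $F^-$, then all four hold and one $\kappa$ serves for all $\epsilon$.*

**Remark:** The last hypothesis holds if, for all $q$, every zero of $\chi(q,\cdot)$ on the unit circle is a pole of $P_{\rm cl}(q)$, because then $J^-=J$. Without that hypothesis, $\kappa$ may grow as $\epsilon\to0$.

### 3.4 Computational issues for the bounds

A small number of cubes is useful only if the bounds can be computed efficiently. The next theorem counts all bit operations. Its implied constants are absolute.

**Theorem 3.4** *Let the matrices and interval endpoints be rational, of total bit length $S$. Let $\kappa$ be a condition bound for $\epsilon$, and put $\Lambda=2m\nu\kappa\log_2(1/\epsilon)$.*

1. *The growing-order version computes $\mathcal H_{\max}$ to within $\epsilon$ in time*
$$S^{O(1)}\Lambda^{O(m)}.$$
*It computes $\mathcal H$ in general in time $S^{O(m_1+1)}\Lambda^{O((m_1+1)^2(m_2+1))}$.*
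2. *Suppose $\kappa$ is given, and $\chi(q,\zeta)\ne0$ and $\sigma_{\max}(T(q,\zeta))\le\kappa$ for all $q$ and all $|\zeta|\le1+1/\kappa$. Using $\tau=\kappa$ and only $\rho=1$, the factor $S^{O(m_1+1)}$ can be replaced by $S^{O(1)}$.*
3. *The affine version takes time $2^{O(m)}(\kappa^3/\epsilon)^{m/2}(S+\log(\kappa/\epsilon))^{O(1)}$, whatever $\nu$ is. It uses only stability tests, norm computations and convex minimization.*

The three theorems are proved in the appendix.

## 4 Examples

### 4.1 A hidden mode

Let $m_2=0$, $a\in[-1,1]$ and $P_{\rm cl}(a)=a$, and give the system one decoupled state.

If that state has its pole at $\frac12-a$, then $\mathcal H=\mathcal H^-=\frac12$. Most designs are unstable and the infimum is not attained, yet the algorithm stops for every $\epsilon$.

If the pole is at $a^2(\frac12-a)$, then $\mathcal H=\frac12$ but $\mathcal H^-=0$. An arbitrarily small shift of the pole stabilizes $a=0$ and makes $\mathcal H$ zero. So no positive lower bound on $\mathcal H$ survives all small changes of the data.

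### 4.2 A family of hard systems

The Exponential Time Hypothesis (ETH) says that 3-SAT cannot be solved in time subexponential in the number of variables. It implies that, for no computable $f$, one can decide in time $f(m)g^{o(m)}$ whether a graph on $g$ vertices has a clique of size $m$ [12].

**Theorem 4.1** *Assume ETH. Consider systems (1.1) with no states and with scalar $w$ and $z$, which are well posed and satisfy $\|T(q)\|_\infty\le\kappa$ for all $q$. For no computable $f$ can $\mathcal H_{\max}$ be computed to within $\epsilon$*

1. *in time $f(m)(S\kappa)^{o(m)}$ when $\epsilon=1/4$, or*
2. *in time $f(m)(S\log(1/\epsilon))^{o(m)}$ when $\kappa=1$.*

**Proof:** Take a graph without loops on $\{1,\dots,g\}$, with $2\le m\le g$. Let $K=\binom m2$ and $d=4Kg^2$. For $q\in[-1,1]^m$, let $\xi_1,\dots,\xi_m$ be independent binomial variables with $d$ trials and success probabilities $(1+q_i)/2$. Assign to $i$ the vertex $\max\{1,\lceil g\xi_i/d\rceil\}$. Let $\pi(q)\ge0$ be the expected number of pairs $i<i'$ whose vertices are adjacent.

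If there is no clique of size $m$, then $\pi\le K-1$ everywhere. If $V_1,\dots,V_m$ is a clique, choose $(1+q_i)/2=(V_i-\frac12)/g$. By Chebyshev's inequality, $i$ misses $V_i$ with probability at most $g^2/d=1/(4K)$. Hence $\pi(q)\ge K-\frac12$.

We now realize a multiple of $\pi$ in the form (1.1). For each pair $i<i'$, take signals in $\mathbf R^{(d+1)^2}$, indexed by two counters modulo $d+1$. For $1\le t\le d$, let the permutation matrix $\Sigma_t$ increment the first counter and put $\theta_t=q_i$. For $d<t\le2d$, let it increment the second counter and put $\theta_t=q_{i'}$. With $0<\alpha\le1$ and $e_0$ the unit vector at $(0,0)$, set

$$
\eta_0=\alpha e_0w,\quad y_t=\eta_{t-1},\quad u_t=\theta_ty_t,\quad
\eta_t=\tfrac\alpha2\big((\Sigma_t+I)y_t+(\Sigma_t-I)u_t\big).
$$

Let $z$ be the sum, over all pairs, of those entries of $\eta_{2d}$ whose counters give adjacent vertices. Eliminating the $\eta_t$ gives a system (1.1). It has no algebraic loop, so $\chi\equiv1$.

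Each step multiplies by $\alpha\big(\frac{1+\theta_t}2\Sigma_t+\frac{1-\theta_t}2I\big)$. Hence $P_{\rm cl}(q)=\alpha^{2d+1}\pi(q)$, and accuracy $\epsilon=\alpha^{2d+1}/4$ decides the clique problem.

Each step also has norm at most $\alpha$. So $T$ is a square array of $(2dK+1)^2$ blocks, each of norm at most $\alpha K(d+1)$. Let $\Gamma$ be the least power of two with $\Gamma\ge(2dK+1)K(d+1)$. Then $\|T(q)\|_\infty\le\alpha\Gamma$.

Take $\alpha=1$ and $\kappa=\Gamma$ for the first claim, and $\alpha=1/\Gamma$ and $\kappa=1$ for the second. In both cases $S$, $\kappa$, $\log(1/\epsilon)$ and the construction time are $g^{O(1)}$. Either algorithm would therefore contradict [12]. ■

## 5 Conclusions

Bounds on circles inside the unit disc remove the need for a stabilizing parameter range. Under (A) and for finite $\mathcal H$, they close the gap exactly when $\mathcal H$ is continuous in the data. Letting their order grow makes the number of cubes depend only on $m$ and the condition bound.

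Some limits remain. The growing-order cost includes $\nu^{O(m)}$. Without a given stability margin, its exponent of $S$ depends on the number of design parameters. It also rests on quantifier elimination and has not been implemented, so we make no claim about practical speed.

## A Proofs of convergence and cost

### A.1 Proof of Theorem 3.2

Let $k$ be the least integer with $2^k\ge8\kappa$ in the growing-order version, and with $2^k\ge16\kappa^{3/2}\epsilon^{-1/2}$ in the affine version. Levels $0,\dots,k$ contain at most $2\cdot2^{km}$ cubes. It therefore suffices to show that the algorithm stops if it reaches level $k$. At that level $\kappa h\le1/8$, and all radii in (C2) are in use.

Suppose $\mathcal Q$ contains a point $q$ with $N_\rho(q)\le\kappa$. Applying (3.1) with $q$ and $c$ interchanged gives

$$N_\rho(c)\le\frac{\kappa}{1-\kappa h}<2\kappa .$$

So $\tau\le2\kappa$, and $(\mathcal Q,\rho)$ is admissible. Moreover $e\le\epsilon/16$. Indeed, $e\le2^k4^{-r}/8\le\epsilon^2/8$ in the growing-order version, and $e\le16\kappa^3h^2$ in the affine version.

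*The lower bound.* Let $\mathcal X$ be listed at level $k$. For each $a\in\mathcal X$, take $(b,\rho)$ from (C2). If some such $b$ lies in an uncertainty cube deleted earlier, then $l(\mathcal X)>J(a,b)\ge\mathcal H-\epsilon/4$.

Otherwise each $a$ yields an admissible pair with $\mathcal Y\in\ell(\mathcal X)$. If one of these pairs is unstable, then $\Psi_{\rm lb}(\mathcal X)=\infty$. If none is, Lemma 3.1 gives, for each $a$ and its pair,

$$\varphi(a)-e\ge J_\rho(a,b)-2e\ge\mathcal H-3\epsilon/8 .$$

Allowing for the computation error, $l(\mathcal X)\ge\mathcal H-\epsilon/2$ in all cases. Since $U\ge\mathcal H$, we get $L\ge\mathcal H-\epsilon/2$. If $\mathcal H=\infty$, then $L=U=\infty$ and the algorithm stops.

*The upper bound.* Let $\mathcal H<\infty$ and take $a$ from (C1). If $a$ lies in a deleted design cube $\mathcal X$, then $U\le l(\mathcal X)\le F(a)\le\mathcal H+\epsilon/4$.

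Otherwise $a$ lies in a listed $\mathcal X$. Every pair $(\mathcal X\times\mathcal Y,1)$ with $\mathcal Y\in\ell(\mathcal X)$ is then admissible, and it is stable because $F(a)<\infty$. It satisfies $\varphi(a)+e\le F(a)+2e$. Allowing for the computation error, $U\le\mathcal H+\epsilon/2$. Thus $U\le L+\epsilon$. ■

### A.2 Proof of Theorem 3.3

**Lemma A.1** *Assume (A). Let $\gamma$ be real, and let $F^->\gamma$ on a compact set $\mathcal Z$ of designs. Then there is an integer $\kappa$ such that each $a\in\mathcal Z$ has $b$ and $\rho=1-2^{-i}$, $2\le2^i\le\kappa$, with $N_\rho(a,b)\le\kappa$ and $J_\rho(a,b)>\gamma$. This remains true for all systems with sufficiently close matrices. Also, $F^-$ is lower semicontinuous.*

**Proof:** Given $a$, choose $b$ with $J^-(a,b)>\gamma$. Then $J_\rho(a,b)>\gamma$ for all $\rho<1$ near 1. Since $\chi(a,b,\cdot)$ has finitely many zeros, we can take $\rho=1-2^{-i}$ with no zero on $|\zeta|=\rho$.

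Fix $b$ and $\rho$. Under small changes of $a$ and of the matrices, $N_\rho$ stays bounded, and the number of zeros inside the circle stays constant by Rouché's theorem. So $J_\rho$ is locally either infinite or continuous, and $J_\rho>\gamma$ persists. In particular $\{F^->\gamma\}$ is open. Finitely many of these neighbourhoods cover $\mathcal Z$, which gives $\kappa$. ■

*$1\Rightarrow2$.* Choose $a$ with $F(a)\le\mathcal H+\epsilon/4$. Then $N_1(a,\cdot)$ is continuous, hence bounded, which gives (C1). Lemma A.1 with $\mathcal Z=\mathcal X_{\rm init}$ and $\gamma=\mathcal H-\epsilon/4$ gives (C2).

*$2\Rightarrow3$.* This is Theorem 3.2.

*$3\Rightarrow1$.* On stopping, Proposition 2.1 gives $\mathcal H\le\mathcal H^-+\epsilon$.

*$1\Rightarrow4$.* When $F(a)<\infty$, the value $F(a)$ is continuous in the matrices. So $\mathcal H$ is upper semicontinuous. For any $\gamma<\mathcal H^-$, Lemma A.1 shows that all nearby systems have value at least $\gamma$.

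*$4\Rightarrow1$.* Collect the open-loop matrices as $(A,B,C,D)$. For $\rho<1$ near 1, put $\delta=(1-\rho)/(1+\rho)$ and $R=(I-\delta A)^{-1}$, and consider the system

$$\big(R(A-\delta I),\;RB,\;(1-\delta^2)CR,\;D+\delta CRB\big).$$

Its open-loop transfer matrix is the original one evaluated at $(s+\delta)/(1+\delta s)$, that is, at $\rho\zeta$. Also

$$(1-\zeta)I-(1+\zeta)R(A-\delta I)=(1+\delta)R\,[(1-\rho\zeta)I-(1+\rho\zeta)A].$$

So its characteristic polynomial is a nonzero constant times $\chi(q,\rho\zeta)$. Its function $J$ is therefore $J_\rho\le J^-$, and its optimal value is at most $\mathcal H^-$. As $\rho\to1$ its matrices tend to the given ones. Continuity gives $\mathcal H\le\mathcal H^-$.

*The last assertion.* By lower semicontinuity, the minimizers of $F^-$ form a nonempty compact set. By hypothesis it lies in the relatively open set $\{F<\infty\}$, where $F=F^-$. Hence $\mathcal H=\mathcal H^-$.

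Choose a relatively open neighbourhood $\mathcal V$ of the minimizers whose closure lies in $\{F<\infty\}$. Then $N_1$ is bounded on $\mathcal V\times\mathcal Y_{\rm init}$. This gives (C1), and also (C2) for $a\in\mathcal V$, with $\rho=1$ and $b$ maximizing $J(a,\cdot)$. For the remaining designs, apply Lemma A.1 with $\mathcal Z=\mathcal X_{\rm init}\setminus\mathcal V$ and $\gamma=\mathcal H$. None of these choices depends on $\epsilon$. ■

### A.3 Proof of Theorem 3.4

By Section A.1, all levels reached satisfy $k=O(\log(\kappa/\epsilon))$.

**Tests at the centre.** The polynomials $\chi(c,\cdot)$ and $\chi T(c,\cdot)$ can be computed in time $(S+k)^{O(1)}$. The Routh–Hurwitz test decides whether $\chi(c,\cdot)$ has a zero in $|\zeta|\le\rho$.

Let $Z$ be a real rational matrix without poles on the circle. Then $\|Z\|_{(\rho)}<\gamma$ exactly when $\sigma_{\max}(Z(\rho))<\gamma$ and $\det(\gamma^2I-Z(\rho^2/\zeta)^TZ(\zeta))$ has no zero on the circle. This is the level-set test behind [13]. Sturm's theorem detects zeros on the circle in polynomial time. Bisection thus decides admissibility, finds $\tau$ for admissible pairs, and gives norms in time polynomial in the input length and the number of digits.

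**The affine version.** Here $M$ is affine in $q$. The maxima over $\mathcal Y$ and $\mathcal Q$ are therefore attained at vertices. The functions to be minimized over $\mathcal X$ are convex, with Lipschitz constant at most $4^k$. The ellipsoid method minimizes such a function to within $\epsilon/8$ using polynomially many approximate evaluations [14, Theorem 4.3.13]. Each evaluation takes at most $(k+1)2^{m_2}$ norms per listed $\mathcal Y$. With Theorem 3.2, this proves part 3.

**Frequency bands.** For the growing-order version, fix a stable pair. The two maps $\zeta(t)=\pm\rho(1+jt)/(1-jt)$, $t\in[-1,1]$, cover the circle. For either sign, put $G(t)=T(c,\zeta(t))$.

**Lemma A.2** *In time $(S+k)^{O(1)}$ one can divide $[-1,1]$ into dyadic bands $[t_0-\lambda,t_0+\lambda]$ such that, for each band, $G$ is holomorphic with $\sigma_{\max}(G)\le2\tau$ on the complex disc $|t-t_0|\le4\lambda$.*

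**Proof:** For $n=0$ one band suffices, so let $n\ge1$. The polynomial $d(t)=(1-jt)^n\chi(c,\zeta(t))$ has degree exactly $n$, since $\chi(c,\mp\rho)\neq0$. The entries of $dG$ are polynomials of degree at most $n$. The half-plane $\operatorname{Im}t\ge0$ maps into $|\zeta|\le\rho$. So $\sigma_{\max}(G)\le\tau$ there, and the zeros $t_1,\dots,t_n$ of $d$ lie in $\operatorname{Im}t<0$.

We use a reflection estimate of Bernstein–Walsh type. The matrix $G(t)\prod_i(t-t_i)/(t-\bar t_i)$ is holomorphic in the closed lower half-plane, including $\infty$. Its norm is at most $\tau$ on the real axis, hence on that whole half-plane. Suppose no $t_i$ is within $16n\lambda$ of $t_0$. For $|t-t_0|\le4\lambda$ and $\operatorname{Im}t\le0$, we then have

$$
\sigma_{\max}(G(t))\le\tau\prod_i\frac{|t-\bar t_i|}{|t-t_i|}\le\tau\Big(\frac{4n+1}{4n-1}\Big)^n\le\tau\exp(2/3)<2\tau .
$$

To find such bands, start from $[-1,1]$ and write $d(t_0+t)=\sum_id_it^i$. Accept a band if $|d_i|(48n\lambda)^i\le|d_0|$ for all $i\ge1$, and bisect it otherwise. After squaring, this is a comparison of rational numbers. For an accepted band, $|d(t_0+t)|\ge|d_0|/2>0$ when $|t|\le16n\lambda$, as required.

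If all zeros are at distance at least $48n^2\lambda$ from $t_0$, then $|d_i/d_0|\le\binom ni(48n^2\lambda)^{-i}$, and the band is accepted. So at most $n(48n^2+1)$ bands are rejected at each depth. None is rejected once $48n^2\lambda\le\min_i|\operatorname{Im}t_i|$.

Finally, $t_i$ and $\bar t_i$ are distinct zeros of the product of $d$ and its conjugate polynomial. That product has rational coefficients of bit length $(S+k)^{O(1)}$. Mahler's root separation bound [15], applied to its squarefree part, gives $|\operatorname{Im}t_i|\ge2^{-(S+k)^{O(1)}}$. So the depth is polynomial. ■

**Polynomial models.** On a band, put $t=t_0+\lambda\xi$. For $q\in\mathcal Q$ and complex $|\xi|\le4$, the model (3.2) is holomorphic in $\xi$, with norm at most

$$2\tau+\frac{(2\tau)^2h}{1-2\tau h}\le4\tau .$$

Let $\widetilde M(q,\xi)$ be its Taylor polynomial of degree $r$ in $\xi$. By Cauchy's estimate, for $|\xi|\le1$,

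$$
\sigma_{\max}(M-\widetilde M)\le\tfrac43\tau4^{-r}\le2^{-k}\epsilon^2/3\le\epsilon/24 .\tag{A.1}
$$

Here we used $k\ge2$, which follows from admissibility. The total degree of $\widetilde M$ is at most $2r=O(\log(\kappa/\epsilon))$, independently of $n$. Truncated power series arithmetic computes it in time $S^{O(1)}\Lambda^{O(m)}$.

By (A.1), it suffices to replace $M$ by $\widetilde M$ in each bound and to enclose the resulting value in an interval of length $\epsilon/24$. This encloses the true bound in an interval of length $\epsilon/8$. The value lies in $[-2^k,2^k]$, so $O(k+\log(1/\epsilon))$ bisection steps suffice.

Call a stable pair together with a sign and a band a *piece*. A bisection step for $\Psi_{\rm lb}$ or $\Psi_{\rm ub}$ asks, for rational $\gamma$, whether some $a\in\mathcal X$ satisfies

$$
\forall(b,\xi)\in\mathcal Y\times[-1,1]:\quad\sigma_{\max}(\widetilde M(a,b,\xi))<\gamma\pm e\tag{A.2}
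$$

for every relevant piece. If $\gamma\pm e\le0$ for some piece, the answer is no. Otherwise, let $W$ be the $\nu\times\nu$ matrix $\widetilde M^*\widetilde M$ or $\widetilde M\widetilde M^*$. The inequality in (A.2) says that the $\nu$ leading principal minors of $(\gamma\pm e)^2I-W$ are positive. These minors are real polynomials of degree at most $4\nu r$. Interpolation computes them in time $S^{O(1)}\Lambda^{O(m)}$.

**Elimination.** We use the following case of [8, Theorems 1.1 and 1.2]. Suppose a formula has one block of $i$ quantified real variables and $f$ free variables. Suppose it is a Boolean combination of sign conditions on $\sigma$ integer polynomials of degree at most $D$ and coefficient length at most $\beta$, where $\sigma,D,\beta\ge2$. Then an equivalent quantifier-free formula, or the truth value if $f=0$, can be computed with $\beta^{O(1)}(\sigma D)^{O(i(f+1))}$ bit operations and $(\sigma D)^{O(i+f)}$ evaluations of the Boolean combination. The output has at most $(\sigma D)^{O(i(f+1))}$ sign conditions, of degree $(\sigma D)^{O(i)}$.

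Put $\mu=(m_1+1)(m_2+1)$. We eliminate $(b,\xi)$ from (A.2) separately for each piece. This costs $S^{O(1)}\Lambda^{O(\mu)}$ per piece, and leaves $\Lambda^{O(\mu)}$ conditions on $a$ of degree $\Lambda^{O(m_2+1)}$. Since $2^k<16\kappa$, Lemma A.2 bounds the number of pieces by

$$\Pi=S^{O(1)}\Lambda^{O(m_2+1)}.$$

If $m_1=0$, we only take the conjunction of the resulting truth values. If $m_1>0$, we decide the conjunction existentially in $a\in\mathcal X$. In both cases a bisection step costs at most

$$S^{O(1)}\big(\Pi\Lambda^{\mu}\big)^{O(m_1+1)}.\tag{A.3}$$

The bound $\Phi_{\rm ub}$ is computed in the same way, with all $m$ parameters quantified universally, in time $S^{O(1)}\Lambda^{O(m)}$. Multiplying by the number of bisection steps and by $2(16\kappa)^m=\Lambda^{O(m)}$ proves part 1.

For part 2, conditions (C1) and (C2) hold with $\rho=1$. The arguments above use only $N_\rho(c)\le\tau$ and, at the last level, $\tau\le2\kappa$. So they apply with $\tau=\kappa$.

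If $|\operatorname{Im}t|\le1/(3\kappa)$, then $|\zeta(t)|\le(3\kappa+1)/(3\kappa-1)\le1+1/\kappa$. Hence $O(\kappa)$ equal dyadic bands with $\lambda\le1/(12\kappa)$ satisfy the conclusion of Lemma A.2. Now $\Pi=\Lambda^{O(m_2+1)}$, and (A.3) gives the claim. ■
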